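# The Gap between the Jacobi Condition and the Riccati Inequality for Generalized Hessians

Claude

*Autonomous unpublished manuscript*

For Hamiltonians with a Lipschitzian gradient, the optimality test of Zeidan and of Pickenhain and Tammer requires one matrix function that solves a Riccati inequality for all elements of the generalized Hessian. We ask by what margin the Jacobi condition must hold for the individual selections to guarantee such a function. We assume that the generalized Hessian is a continuous form, convex in the costate, plus a set of positive semidefinite forms in $r$ variables. For one independent variable, the least factor that works for a given set is the squared Gaussian type 2 constant of the dual of the norm generated by that set. If the set acts on the state only, it is the squared cotype 2 constant of the norm. The worst cases are $1+2(r-1)/\pi$ and $(1+o(1))\,r/(2\log r)$. For the Dirichlet integral minus a convex potential of $n$ states, the worst case is $(1+o(1))\,n/(2\log n)$ for any number of independent variables.

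Key words: *Sufficient optimality conditions, generalized Hessian, Riccati inequality, type and cotype*

AMS subject classification: 49K15, 49K20, 49J52, 46B07

## 1. Introduction

Let $\Omega\subset\mathbf R^m$ be a bounded Lipschitz domain. We deal with control problems

**(P)** Minimize $\int_\Omega F(t,x,u)\,dt$ subject to $x_{t_\alpha}=g_\alpha(t,x,u)$ $(\alpha=1,\dots,m)$, $u(t)\in U$, and $x=b$ on $\partial\Omega$,

where $x(t)\in\mathbf R^n$. The Hamiltonian
$$H(t,\xi,y)=\sup_{v\in U}\Big\{\sum_\alpha y^\alpha\cdot g_\alpha(t,\xi,v)-F(t,\xi,v)\Big\}$$
often has a Lipschitzian gradient in $(\xi,y)$ but no second derivative. Along an extremal one then has at each $t$ a set of quadratic forms $h(\eta,y)$, the generalized Hessian [6]. V. Zeidan [15] for $m=1$, and S. Pickenhain and K. Tammer [10] for all $m$, obtain strong local optimality from the first order conditions and the following one.

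**(R)** There are continuous, piecewise $C^1$, symmetric matrix functions $Q^1,\dots,Q^m$ with
$$(\operatorname{div}Q(t))[\eta]+h(\eta,Q(t)\eta)<0\tag{1}$$
for all $t\in\overline\Omega$, all $\eta\ne0$ and all $h$ in the generalized Hessian at $t$.

Here $M[\eta]=\eta^TM\eta$, $\operatorname{div}Q=\sum Q^\alpha_{t_\alpha}$ and $Q\eta=(Q^1\eta,\dots,Q^m\eta)$. This is condition (16) of [10] without state restrictions, with all blocks of $h$ taken from the same element of the generalized Hessian.

For $m=1$ and a regular $C^2$ Hamiltonian, (R) is equivalent to the Jacobi condition [11]. In the nonsmooth case every measurable selection of the generalized Hessian has its own Jacobi condition and its own Riccati inequality. Our question is whether solutions for the separate selections yield a common solution, and how much is lost if they do not.

We make the following assumption throughout.

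**(A)** The generalized Hessian at $t$ consists of the forms
$$h_S(\eta,y)=W[\eta]+2y\cdot A\eta+R[y]+S[D\eta+B^Ty],\qquad S\in\mathcal S(t).\tag{2}$$
The matrices $W,A,R,B,D$ are continuous on $\overline\Omega$, $W$ and $R$ are symmetric, and $R\ge0$. The sets $\mathcal S(t)$ are nonempty convex sets of positive semidefinite $r\times r$ matrices, and the graph of $\mathcal S$ is compact.

This structure appears when $H=H_0+\Psi\circ\sigma$, where $H_0$ is $C^2$ and convex in $y$, $\sigma$ is a $C^2$ submersion in $(\xi,y)$ that is affine in $y$, and $\Psi$ is convex with Lipschitzian gradient. Control-affine problems with a strongly convex control cost are the typical source. Moreover, every generalized Hessian with compact graph and positive definite $y$-blocks satisfies (A), with $r=n+nm$, $A=R=0$ and $W$ a large negative multiple of $I$.

Let $(\mathrm J_\gamma)$ denote the Jacobi condition for all selections after $S$ has been replaced by $\gamma S$, $\gamma\ge1$. The answer depends on the seminorm and its dual
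$$N_t(s)=\max_{S\in\mathcal S(t)}S[s]^{1/2},\qquad N_t^*(\varphi)=\sup\{\varphi\cdot s\mid N_t(s)\le1\}.$$
For $m=1$ we prove that $(\mathrm J_\gamma)$ implies (R) if $\gamma\ge T_2(N_t^*)^2$, or if $B=0$ and $\gamma\ge C_2(N_t)^2$. Here $T_2$ and $C_2$ are the Gaussian type and cotype constants. For every fixed set $\mathcal S$ that generates a norm, both bounds are best possible as $n$ and the other coefficients vary. In particular, nothing is lost for all such data exactly when this norm is Euclidean.

For $m\ge2$ we treat only $h_S=|y|^2+S[D\eta]$. There we determine the factor for a given set within a factor of two, and the worst case asymptotically.

Condition (R) comes from a quadratic choice of the dual variable in R. Klötzler's duality [7]. For unrestricted dual variables, exactness for $m=1$ is classical under convexity assumptions [14]. Gaps for $m,n\ge2$ were found by M. Korda and R. Ríos-Zertuche [8] and by G. Fantuzzi and I. Tobasco [5]. These results do not measure the cost of the quadratic choice.

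The closest quantitative results known to us come from robust control. They are the factor $\sqrt n$ of T. Ando and M.-H. Shih [1] for common quadratic Lyapunov functions in discrete time, and the matrix cube theorem of A. Ben-Tal and A. Nemirovski [4]. As in [4], we turn a dual solution into a Gaussian vector. The idea that type and cotype govern the existence of intermediate quadratic forms goes back to S. Kwapień [9]. We know of no earlier quantitative comparison of (R) with the Jacobi condition for generalized Hessians.

## 2. The Jacobi condition and a dual form of the Riccati inequality

For $m=1$ we take $\Omega=(0,1)$. A *selection* is a measurable $S$ with $S(t)\in\mathcal S(t)$ a.e. The case $W=A=B=0$, $R=I$ is called the *Dirichlet case*. It contains the Dirichlet integral minus a convex potential.

**Definition 1:** For $m=1$, condition $(\mathrm J_\gamma)$ means that for each selection $S$ there is a Lipschitzian symmetric $P$ on $[0,1]$ with
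$$\dot P[\eta]+h_{\gamma S}(\eta,P\eta)\le0\quad\text{for a.e. }t\text{ and all }\eta.\tag{3}$$
In the Dirichlet case, for any $m$, it means
$$\gamma\int_\Omega N_t(D\eta)^2dt<\int_\Omega|\nabla\eta|^2dt\quad\text{for all }\eta\in H_0^1(\Omega,\mathbf R^n)\setminus\{0\}.\tag{4}$$

We use Jacobi's theorem in the following form [11]. Let $h$ have bounded measurable coefficients and a uniformly positive definite $y$-block. Then its Riccati inequality (3) has a Lipschitzian solution on $[0,1]$ if and only if the accessory functional $\int_0^1\sup_y\{2\dot\eta\cdot y-h(\eta,y)\}\,dt$ is positive on $H_0^1\setminus\{0\}$.

Optimizers over $\mathcal S(t)$ can be chosen measurably [12, Theorem 14.37]. Hence the two definitions agree where both apply. Also (R) implies $(\mathrm J_1)$, in the Dirichlet case by completing the square.

Write $R_\varepsilon=R+\varepsilon I$ and $W_\varepsilon=W+\varepsilon I$.

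**Assertion 1:** *Let $m=1$ and let $(\mathrm J_\gamma)$ hold. Then there is an $\varepsilon>0$ such that*
$$\int_0^1\Big\{R_\varepsilon[w]-W_\varepsilon[\eta]-2\varphi\cdot D\eta+\tfrac1\gamma N_t^*(\varphi)^2\Big\}dt\ \ge\ -\tfrac1\varepsilon\big(|\eta(0)|^2+|\eta(1)|^2\big)\tag{5}$$
*whenever $w,\varphi$ are integrable and $\dot\eta=A\eta+R_\varepsilon w+B\varphi$.*

**Proof:** We first claim that for some $\varepsilon>0$ and every selection, (3) with $W_\varepsilon,R_\varepsilon$ in place of $W,R$ has a solution with $\|P\|\le1/\varepsilon$.

Otherwise there is a bad selection $S_k$ for each $\varepsilon=1/k$. A subsequence converges weakly\* to some $S$, which is a selection by Mazur's lemma. Let $P$ solve (3) for $S$. Let $E(t)\ge0$ be the bounded defect, so that adding $E[\eta]$ turns (3) into an equation.

Consider the linear Hamiltonian systems of the forms $\frac12\{h_{\gamma S_k}+E[\eta]+(|\eta|^2+|y|^2)/k\}$, and their matrix solutions $(X_k,Y_k)$ with initial value $(I,P(0))$. The coefficients are bounded and converge weakly\*. By the theorems of Gronwall and Arzelà–Ascoli, $(X_k,Y_k)$ converges uniformly to the solution of the limit system. That solution is $(X,PX)$, where $X$ is a fundamental matrix and so is invertible. For large $k$, the matrices $Y_kX_k^{-1}$ are therefore uniformly bounded symmetric solutions of the corresponding Riccati equations. Since $E\ge0$, this contradicts the choice of $S_k$.

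To prove (5) we may assume $N_t^*(\varphi)<\infty$ a.e. The set $\mathcal S(t)$ is compact and convex, so the minimax theorem gives
$$\min_{S\in\mathcal S(t)}\sup_s\{2\varphi\cdot s-\gamma S[s]\}=\sup_s\{2\varphi\cdot s-\gamma N_t(s)^2\}=\tfrac1\gamma N_t^*(\varphi)^2.$$
Take a minimizing selection and the function $P$ given by the claim. With $z=P\eta$ and $s=D\eta+B^Tz$,
$$\frac d{dt}P[\eta]\le\big(2R_\varepsilon w\cdot z-R_\varepsilon[z]\big)-W_\varepsilon[\eta]-2\varphi\cdot D\eta+\big(2\varphi\cdot s-\gamma S[s]\big).$$
The right side is at most the integrand in (5). Integration finishes the proof. ∎

Let $\mathcal K$ be the compact set of triples $(t,S,\theta)$ with $t\in\overline\Omega$, $S\in\mathcal S(t)$, $\theta\in\mathbf R^n$ and $|\theta|=1$.

**Assertion 2:** *Let $m\ge1$ and $R>0$, and suppose that no smooth $Q$ satisfies (1). Then there are a probability measure $\mu=dt\,\mu_t$ on $\mathcal K$ and a function $y\in L^2(\mu,\mathbf R^{nm})$ with the following properties. Put*
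$$s=D\theta+B^Ty,\qquad\varphi=Ss,\qquad v=A\theta+Ry+B\varphi,\qquad\rho(t)=\int\theta\theta^Td\mu_t,$$
*and $\rho=0$ outside $\overline\Omega$. Then $\rho\in W^{1,1}(\mathbf R^m)$, and*
$$\rho_{t_\alpha}=\int(v_\alpha\theta^T+\theta v_\alpha^T)\,d\mu_t,\tag{6}$$
$$\int\big\{R[y]-W[\theta]-2\varphi\cdot D\theta+S[s]\big\}\,d\mu\le0.\tag{7}$$

**Proof:** The function $f_Q=(\operatorname{div}Q)[\theta]+h_S(\theta,Q\theta)$ on $\mathcal K$ depends convexly on $Q\in C^\infty(\mathbf R^m)$. So the continuous functions that majorize some $f_Q$ form a convex set. This set misses the open cone of negative functions. By separation there is a probability measure $\mu$ with $\int f_Q\,d\mu\ge0$ for all $Q$.

Put $\ell(Q)=\int(\operatorname{div}Q)[\theta]\,d\mu$. Then $-\ell(Q)\le c(1+\|Q\theta\|^2)$, with the norm of $L^2(\mu)$. Scaling $Q$ gives $|\ell(Q)|\le2c\|Q\theta\|$. Hence $\ell$ defines a bounded linear functional on the closure $\mathcal Y$ of the functions $Q\theta$ in $L^2(\mu)$.

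The functional $\ell(y)+\int h_S(\theta,y)\,d\mu$ is nonnegative and strongly convex on $\mathcal Y$. Its minimizer $y$ satisfies
$$\ell(y')+2\int v\cdot y'\,d\mu=0\qquad(y'\in\mathcal Y).$$
The choice $y'=y$ gives $\int\{2v\cdot y-h_S(\theta,y)\}\,d\mu\le0$, which is (7).

The choice $y'=Q\theta$ shows that the distributional derivatives of the $t$-marginal of $\theta\theta^T\mu$ are the $t$-marginals of $(v_\alpha\theta^T+\theta v_\alpha^T)\mu$. A compactly supported measure whose gradient is a finite measure has an integrable density. Taking the trace, we see that the $t$-marginal of $\mu$ is absolutely continuous. Disintegration gives $\mu=dt\,\mu_t$ and (6). ∎

## 3. Auxiliary results on Gaussian vectors

Let $G$ denote a standard Gaussian vector. For a finite measure $\nu$ with second moments, let $G_\nu$ be a centred Gaussian vector with covariance $\int ss^Td\nu$.

**Definition 2:** For a seminorm $N$ on a finite-dimensional space, $T_2(N)$ and $C_2(N)$ are the least constants $\ge1$ such that, for all $\nu$,
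$$\mathbf E\,N(G_\nu)^2\le T_2(N)^2\int N^2d\nu,\qquad\int N^2d\nu\le C_2(N)^2\,\mathbf E\,N(G_\nu)^2.$$

By Carathéodory's theorem it suffices to test finitely supported $\nu$, so these are the usual Gaussian constants [13]. We regard $N^*$ as a norm on the subspace where it is finite. Put
$$d_k=1+\tfrac2\pi(k-1),\qquad a_k=\mathbf E\max_{i\le k}G_i^2=(2+o(1))\log k.$$
The next two estimates belong to the local theory of normed spaces. We prove them because we need the constants, and we claim no priority for them.

**Assertion 3:** *Let $z$ and $\beta\ge0$ be square integrable functions on a measure space, with values in $\mathbf R^k$ and $\mathbf R$, and let $\int zz^T\le I$. Then*
$$\mathbf E\Big(\int\beta\,|z\cdot G|\Big)^2\le d_k\int\beta^2.\tag{8}$$
*Consequently $T_2(N)^2\le d_k$ for every norm on $\mathbf R^k$, with equality for the $\ell_1$ norm.*

**Proof:** Let $X,X'$ be standard normal with correlation $c$. The Hermite expansion of the absolute value shows that $\mathbf E|XX'|$ is a power series in $c^2$ with nonnegative coefficients. Their sum is $1$ and the constant term is $2/\pi$. Thus
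$$\tfrac2\pi\le\mathbf E|XX'|\le\tfrac2\pi+\big(1-\tfrac2\pi\big)c^2.\tag{9}$$
With $\hat z=z/|z|$ on the set $z\ne0$, the left side of (8) is therefore at most
$$\tfrac2\pi\Big(\int\beta|z|\Big)^2+\big(1-\tfrac2\pi\big)\iint\beta\beta'|z||z'|\,(\hat z\cdot\hat z')^2.$$
The square in the first term is at most $k\int\beta^2$. The double integral is at most $\int\beta^2$, because $2\beta\beta'|z||z'|\le\beta^2|z'|^2+\beta'^2|z|^2$ and the integral of $(\hat z\cdot z')^2$ over $z'$ is at most $1$. This proves (8).

If $\nu$ has second moment matrix $\rho$, then $G_\nu$ is distributed as $\int s\,(\rho^{-1/2}s\cdot G)\,d\nu$, with the inverse taken on the range of $\rho$. Apply (8) with $\beta=N(s)$. For the $\ell_1$ norm the coordinate vectors give equality, since $\mathbf E\|G\|_1^2=kd_k$. ∎

Let $\Lambda_k$ be the least constant such that, in every dimension and for every seminorm $N$,
$$\int N^2d\nu\le\Lambda_k\,\mathbf E\,N(G)^2\quad\text{whenever}\quad\int ss^Td\nu\le I,\quad\int|s|^2d\nu\le k.\tag{10}$$
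Jensen's inequality gives $N(s)^2\le|s|^2\,\mathbf EN(G)^2$, so $\Lambda_k\le k$. A linear change of variables in (10) gives
$$\int N^2d\nu\le\Lambda_k\,\mathbf E\,N(G_\nu)^2\quad\text{if }\nu\text{ is carried by a subspace of dimension at most }k.\tag{11}$$

**Assertion 4:** *We have $\Lambda_k\le(1+o(1))\,k/(2\log k)$ as $k\to\infty$. The $\ell_\infty$ norm on $\mathbf R^k$ satisfies $C_2^2\ge k/a_k$.*

**Proof:** The second statement follows by testing with the coordinate vectors.

For the first, consider vectors $u_1,\dots,u_j$ with $\sum u_iu_i^T\le I$. By Jensen's inequality, $\mathbf EN(G)^2\ge\mathbf EN(\sum G_iu_i)^2$. Now average over the signs of all $G_i$ except the one of largest modulus. This gives
$$\mathbf E\,N(G)^2\ge\frac{a_j}j\sum_iN(u_i)^2.\tag{12}$$

Let $\nu$ be as in (10), with second moment matrix $\rho$. By homogeneity we may assume that $\nu$ lives on the unit sphere, so its mass is at most $k$. Fix $1\le j<k$ and put $\kappa=j/k$. Take independent vectors $z_1,\dots,z_j$ with law $\nu/k$, the missing mass being placed at $0$.

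Put $\Pi_i=z_iz_i^T$ and $\Sigma=\sum\Pi_i$. Since $\Pi_i^2=\Pi_i$,
$$\Sigma(\Sigma-I)^2=\sum_{i\ne i'}\Pi_i\Pi_{i'}\Pi_i+\sum_{i,i',i''\text{ distinct}}\Pi_i\Pi_{i'}\Pi_{i''}.$$
We have $\mathbf E\Pi_i=\rho/k\le I/k$. So the expectation of this matrix is at most $(\kappa^2+\kappa^3)\rho$.

Let $u_i=\chi(\Sigma)z_i$ with $\chi(\lambda)=\min(1,\lambda^{-1/2})$. Then $\sum u_iu_i^T\le I$, and
$$\sum_i(z_i-u_i)(z_i-u_i)^T=(\Sigma^{1/2}-I)_+^2\le\tfrac14\Sigma(\Sigma-I)^2.$$
Hence the measure $\kappa^{-2}\mathbf E\sum\delta_{z_i-u_i}$ is admissible in (10). By Minkowski's inequality, (12) and (10),
$$\Big(\kappa\int N^2d\nu\Big)^{1/2}=\Big(\mathbf E\sum_iN(z_i)^2\Big)^{1/2}\le\Big(\sqrt{j/a_j}+\kappa\sqrt{\Lambda_k}\Big)\big(\mathbf EN(G)^2\big)^{1/2}.$$
Taking the supremum over $\nu$ and $N$, we get $\Lambda_k\le k\,a_j^{-1}(1-\sqrt\kappa)^{-2}$. Now choose $j=\lceil k/\log k\rceil$. ∎

**Assertion 5:** *Let $\Theta$ be a norm on $\mathbf R^r$, $r\ge2$, let $\overline\Theta=\mathbf E\Theta(G)^2/r$, and let $\delta>0$. There is a smooth $O:\overline\Omega\to SO(r)$ with*
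$$\Big|\int_\Omega\big\{\Theta(O\eta)^2-\overline\Theta\,|\eta|^2\big\}dt\Big|\le\delta\int_\Omega|\nabla\eta|^2dt\qquad(\eta\in H_0^1).$$

**Proof:** The Haar mean of $\Theta(O\eta)^2$ over $SO(r)$ is $\overline\Theta|\eta|^2$. It is approximated by finite averages, uniformly for $|\eta|=1$. Since $SO(r)$ is connected, it is also approximated uniformly by the mean along a smooth periodic loop $O_1$.

Put $O(t)=O_1(jt_1)$. As $j\to\infty$, the integral $\int\Theta(O\eta)^2dt$ tends to the integral of the loop mean for every step function $\eta$. These functionals are equi-Lipschitzian on bounded subsets of $L^2$. The convergence is therefore uniform on the unit ball of $H_0^1$, which is compact in $L^2$. ∎

## 4. Statement of the comparison theorems

**Theorem 1:** *Let $m=1$, and let (A) and $(\mathrm J_\gamma)$ hold. Then (R) holds with a smooth $Q$ in each of the following cases:*

*(a) $\gamma\ge T_2(N_t^*)^2$ for a.e. $t$;*

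*(b) $B=0$ and $\gamma\ge C_2(N_t)^2$ for a.e. $t$;*

*(c) $\gamma\ge d_{\min(n,r)}$.*

**Proof:** Suppose that no smooth $Q$ exists. From the dual measure we shall build a Gaussian family of variations that violates (5).

Take $\varepsilon$ from Assertion 1. Inequality (1) remains unsolvable when $R$ is replaced by $R_\varepsilon$, and we apply Assertion 2 to these data. Then $\rho$ is absolutely continuous and $\rho(0)=\rho(1)=0$. Let $Z>0$ solve $\dot Z=AZ+ZA^T$, $Z(0)=I$. For $\tau>0$ put
$$\rho_\tau=\rho+\tau Z,\qquad Y=\Big(\int y\theta^Td\mu_t\Big)\rho_\tau^{-1},\qquad\Phi=\Big(\int\varphi\theta^Td\mu_t\Big)\rho_\tau^{-1},\qquad L=A+R_\varepsilon Y+B\Phi.$$
These matrix functions are integrable, and (6) gives $\dot\rho_\tau=L\rho_\tau+\rho_\tau L^T$. So the solution of
$$\dot\eta=L\eta,\qquad\eta(0)=\sqrt\tau\,G$$
is centred Gaussian with covariance $\rho_\tau(t)$ at every $t$.

Fix $t$ outside a null set. Let $(\tilde\eta,\tilde y,\tilde\varphi)$ be centred Gaussian, with covariance equal to the second moment matrix of $(\theta,y,\varphi)$ under $\mu_t$, increased by $\tau Z$ in the first block. Then $\tilde\eta$ has the law of $\eta(t)$, and
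$$Y\tilde\eta=\mathbf E(\tilde y\mid\tilde\eta),\qquad\Phi\tilde\eta=\mathbf E(\tilde\varphi\mid\tilde\eta).$$
It follows that
$$\mathbf E\,R_\varepsilon[Y\eta]\le\int R_\varepsilon[y]\,d\mu_t,\qquad\mathbf E\,W_\varepsilon[\eta]=\int W_\varepsilon[\theta]\,d\mu_t+O(\tau),\tag{13}$$
with $O(\tau)$ uniform in $t$.

We claim that there is a control $\psi$ with $B\psi=B\Phi\eta$ and
$$\mathbf E\big\{-2\psi\cdot D\eta+\tfrac1\gamma N_t^*(\psi)^2\big\}\le\int\{-2\varphi\cdot D\theta+S[s]\}\,d\mu_t.\tag{14}$$
Note first that the Cauchy–Schwarz inequality for $S$ gives $N_t^*(Ss)^2\le S[s]$.

*Case (a).* Take $\psi=\Phi\eta$. The first terms on the two sides of (14) agree. By Jensen's inequality and Definition 2,
$$\mathbf E\,N_t^*(\Phi\eta)^2\le\mathbf E\,N_t^*(\tilde\varphi)^2\le\gamma\int N_t^*(\varphi)^2d\mu_t\le\gamma\int S[s]\,d\mu_t.$$

*Case (c).* For $r\le n$ this is contained in (a), by Assertion 3. For $n<r$ take again $\psi=\Phi\eta$. We have
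$$N_t^*(\Phi\eta)\le\int N_t^*(\varphi)\,\big|\rho_\tau^{-1/2}\theta\cdot\rho_\tau^{-1/2}\eta\big|\,d\mu_t,$$
and (8) applies with $k=n$, $z=\rho_\tau^{-1/2}\theta$ and $G=\rho_\tau^{-1/2}\eta$.

*Case (b).* Since $B=0$, any $\psi$ is allowed. Take $\psi=\gamma\hat SD\eta$, where the selection $\hat S$ maximizes $S[D\eta]$. The left side of (14) is then at most $-\gamma\,\mathbf EN_t(D\eta)^2$, and the right side equals $-\int S[D\theta]\,d\mu_t$. Since $\rho_\tau\ge\rho$, Jensen's inequality and Definition 2 give
$$\gamma\,\mathbf E\,N_t(D\eta)^2\ge\gamma\,\mathbf E\,N_t(D\rho^{1/2}G)^2\ge\int N_t(D\theta)^2d\mu_t\ge\int S[D\theta]\,d\mu_t.$$

This proves the claim. Apply (5) to each sample path with the controls $Y\eta$ and $\psi$, and take expectations. By (13), (14) and (7), the left side is at most $-\varepsilon+O(\tau)$. The right side is $O(\tau)$, because $\rho(0)=\rho(1)=0$. For small $\tau$ this is a contradiction. ∎

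**Theorem 2:** *Let $\mathcal S$ be a compact convex set of positive semidefinite $r\times r$ matrices whose seminorm $N$ is a norm. In each of the following cases there are smooth coefficients in (2), with $\mathcal S(t)\equiv\mathcal S$, for which $(\mathrm J_\gamma)$ holds and (R) fails:*

*(a) $1\le\gamma<T_2(N^*)^2$, with $m=1$, $n=2r$ and $D=0$;*

*(b) $1\le\gamma<C_2(N)^2$, in the Dirichlet case, with $n=r$ and any given $m$ and $\Omega$.*

**Proof:** In both cases $r\ge2$. Let $\lambda_1$ be the first Dirichlet eigenvalue of $\Omega$, with eigenfunction $f$. No Lipschitzian symmetric $r\times r$ matrix functions $Q^\alpha$ satisfy
$$\operatorname{tr}\Big(\operatorname{div}Q+\sum_\alpha(Q^\alpha)^2\Big)+r\lambda_1<0\quad\text{a.e.}\tag{15}$$
Indeed, $q^\alpha=\operatorname{tr}Q^\alpha/r$ would satisfy $\operatorname{div}q+|q|^2+\lambda_1<0$. Multiplying by $f^2$ and integrating would give $\int|\nabla f-qf|^2dt<0$.

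*(b)* By Definition 2 there are finitely many vectors $s_i$ such that, with $V=(\sum s_is_i^T)^{1/2}$,
$$\gamma\,\mathbf E\,N(VG)^2<\sum_iN(s_i)^2=r\lambda_1.$$
By adding small vectors and rescaling we may assume that $V$ is invertible. The norm $\Theta=N\circ V$ has $\gamma\overline\Theta<\lambda_1$. Take $O$ from Assertion 5 with small $\delta$, and put $D=VO$. Then (4) holds.

The vectors $\eta_i=D(t)^{-1}s_i$ satisfy $\sum\eta_i\eta_i^T=I$. If (R) held, we could insert $\eta_i$ into (1), maximize over $S$ for each $i$ separately, and sum. The result would be (15).

*(a)* Now $\lambda_1=\pi^2$. In the same way choose $s_i$ and an invertible $V=(\sum s_is_i^T)^{1/2}$ with
$$\sum_iN^*(s_i)^2=r,\qquad\mathbf E\,N^*(VG)^2>\gamma r.$$
Let $\tilde N^2=N^2+\varepsilon|\cdot|^2$. For small $\varepsilon>0$ the norm $\Theta=\tilde N^*\circ V$ still has $\overline\Theta>\gamma$. Take $O$ from Assertion 5 and put $M=VO$. For states $(\xi,\zeta)$ and costates $(y,z)$ in $\mathbf R^r\times\mathbf R^r$ define
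$$h_S=(\pi^2+1)|\xi|^2-K|\zeta|^2-2z\cdot M\xi+|y|^2+S[z].$$

For every selection $S$, the accessory functional of $h_{\gamma(S+\varepsilon I)}$ is at least
$$I_K(\xi,\zeta)=\int_0^1\Big\{|\dot\xi|^2+\tfrac1\gamma\tilde N^*(\dot\zeta+M\xi)^2+K|\zeta|^2-(\pi^2+1)|\xi|^2\Big\}dt.$$
If $\delta$ is small, Assertion 5 and $\overline\Theta>\gamma$ give $I_0(\xi,0)>0$ for all $\xi\in H_0^1\setminus\{0\}$.

For large $K$, the functional $I_K$ is positive on $H_0^1\setminus\{0\}$. Otherwise there are nonzero pairs with $I_K(\xi_K,\zeta_K)\le0$ and $K\to\infty$. Necessarily $\xi_K\ne0$, so we may take $\|\xi_K\|_{L^2}=1$. The pairs are then bounded in $H_0^1$, and $\zeta_K\to0$ in $L^2$. A weak limit $(\xi,0)$ has $\|\xi\|_{L^2}=1$ and, by lower semicontinuity, $I_0(\xi,0)\le0$. This is impossible.

Fix such a $K$. Jacobi's theorem gives a solution of the Riccati inequality for $h_{\gamma(S+\varepsilon I)}$, and hence for $h_{\gamma S}$. So $(\mathrm J_\gamma)$ holds.

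Suppose that $Q$ satisfies (1), and let $Q_{11}$ be its upper left block. Insert $\eta=(\xi,0)$, maximize over $S$, and use $N(z)^2-2z\cdot M\xi\ge-N^*(M\xi)^2$. This gives
$$(\dot Q_{11}+Q_{11}^2)[\xi]+(\pi^2+1)|\xi|^2-N^*(M\xi)^2<0\qquad(\xi\ne0).$$
Summing over $\xi=M^{-1}s_i$ yields (15) for $Q_{11}$, a contradiction. ∎

**Corollary:** *Let $m=1$, and consider data satisfying (A).*

*(i) Let $\mathcal S(t)\equiv\mathcal S$ be as in Theorem 2. Conditions $(\mathrm J_1)$ and (R) are equivalent for all $n$ and all coefficients if and only if $\max_{S\in\mathcal S}S[s]$ is a quadratic form in $s$.*

*(ii) The least $\gamma$ such that $(\mathrm J_\gamma)$ implies (R) for all data with a given $r$ is $1+2(r-1)/\pi$.*

*(iii) For data with $B=0$, the least such $\gamma$ is $(1+o(1))\,r/(2\log r)$ as $r\to\infty$.*

**Proof:** (i) If $N$ is Euclidean, then $T_2(N^*)=1$ and Theorem 1 applies. Suppose it is not. By John's theorem [13], in suitable coordinates $N\le|\cdot|$, and there are vectors $s_i$ with $N(s_i)=|s_i|$ and $\sum s_is_i^T=I$. Then $\mathbf EN(G)^2<r=\sum N(s_i)^2$. Hence $C_2(N)>1$, and Theorem 2(b) applies with $\gamma=1$.

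(ii) and (iii) The upper bounds follow from Theorem 1, (11) and Assertion 4. For the lower bounds let $\mathcal S$ consist of the nonnegative diagonal matrices of trace $1$. Then $N$ is the $\ell_\infty$ norm and $N^*$ is the $\ell_1$ norm. Apply Theorem 2 together with Assertions 3 and 4. ∎

We turn to several independent variables.

**Theorem 3:** *Consider the Dirichlet case of (A) with any $m\ge1$, and let $(\mathrm J_\gamma)$ hold. Then (R) holds with a smooth $Q$ if*

*(a) $\gamma\ge2\,C_2(N_t)^2$ for a.e. $t$, or*

*(b) $\gamma\ge\Lambda_k\big(\sqrt2+\sqrt{n/k}\,\big)^2$ for some integer $k\ge1$.*

*The infimum $\Gamma(\Omega,n)$ of the factors that work for all such data with $n$ states satisfies*
$$\Gamma(\Omega,n)=(1+o(1))\frac n{2\log n}\qquad(n\to\infty),$$
*uniformly in $m$ and $\Omega$.*

**Proof:** Replacing $\mathcal S(t)$ by $D^T\mathcal S(t)D$ does not increase $C_2$, so we may take $D=I$. Suppose that no smooth $Q$ exists. In Assertion 2 we have $v=y$, and (7) gives
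$$\mathcal E:=\int|v|^2d\mu\le\int N_t(\theta)^2d\mu.\tag{16}$$

Put $f=(\operatorname{tr}\rho)^{1/2}$. We show that $f$ and $\rho^{1/2}$ belong to $H_0^1$, with
$$\int|\nabla f|^2dt\le\mathcal E,\qquad\int|\nabla\rho^{1/2}|^2dt\le2\mathcal E.\tag{17}$$
Matrices carry the Hilbert–Schmidt norm here. The second bound is an infinitesimal form of an inequality of H. Araki and S. Yamagami [2].

Let $V=(\rho+\tau I)^{1/2}$ and $X=(\int v_\alpha\theta^Td\mu_t)V^{-1}$. Bessel's inequality gives $|X|^2\le\int|v_\alpha|^2d\mu_t$, and (6) reads $V_{t_\alpha}V+VV_{t_\alpha}=XV+VX^T$. In an eigenbasis of $V$, with eigenvalues $\sigma_i$,
$$(V_{t_\alpha})_{ij}=\frac{\sigma_jX_{ij}+\sigma_iX_{ji}}{\sigma_i+\sigma_j}.$$
Thus $|V_{t_\alpha}|^2\le2|X|^2$. The function $V-\sqrt\tau I$ vanishes outside $\overline\Omega$ and so lies in $H_0^1$. Letting $\tau\to0$ proves the second bound. The first follows by the same regularization from $|\nabla(f^2)|^2\le4f^2\int|v|^2d\mu_t$.

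Now apply (4) to $\rho^{1/2}G$ and to $fG$, which are almost surely nonzero. By (17),
$$\gamma\int\mathbf E\,N_t(\rho^{1/2}G)^2dt<2\mathcal E,\qquad\gamma\int f^2\,\mathbf E\,N_t(G)^2dt<n\mathcal E.\tag{18}$$
In case (a), the first inequality and Definition 2 contradict (16).

In case (b), let $\Pi(t)$ be the spectral projection of $\rho(t)$ for the eigenvalues greater than $f^2/k$. Its rank is less than $k$. By (11) and Jensen's inequality,
$$\int N_t(\Pi\theta)^2d\mu_t\le\Lambda_k\,\mathbf E\,N_t(\Pi\rho^{1/2}G)^2\le\Lambda_k\,\mathbf E\,N_t(\rho^{1/2}G)^2.$$
Where $f>0$, the vector $\sqrt k\,(I-\Pi)\theta/f$ has a second moment matrix that is at most $I$ and has trace at most $k$. So (10) gives
$$\int N_t((I-\Pi)\theta)^2d\mu_t\le\frac{\Lambda_k}k\,f^2\,\mathbf E\,N_t(G)^2.$$
Minkowski's inequality in $L^2(\mu)$, together with (16) and (18), now yields
$$\sqrt{\gamma\mathcal E}<\sqrt{\Lambda_k\mathcal E}\,\big(\sqrt2+\sqrt{n/k}\,\big).$$
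This contradicts (b).

The choice $k=\lceil n/\log n\rceil$ and Assertion 4 give the upper bound for $\Gamma(\Omega,n)$. Theorem 2(b), applied to the $\ell_\infty$ norm, gives $\Gamma(\Omega,n)\ge n/a_n$. ∎

**Remark 1:** If $\mathcal S$ consists of positive definite matrices, the examples of Theorem 2 come from problems (P). Let $\sigma:\mathbf R\to\mathcal S$ be a smooth curve whose cluster set at $+\infty$ is $\mathcal S$. Let it move so slowly that $|\sigma'|+|\sigma''|$ is uniformly small and tends to $0$ at $+\infty$. Put
$$\Psi(s)=\tfrac12\,\sigma(-\log|s|)[s],\qquad\Psi(0)=0.$$
For $s\ne0$ the Hessian of $\Psi$ is $\sigma+O(|\sigma'|+|\sigma''|)$. So $\Psi$ is strongly convex, its gradient is Lipschitzian, and its generalized Hessian at $0$ is $\mathcal S$. The corresponding fact for generalized Jacobians is due to D. Bartl and M. Fabian [3].

Example (b) belongs to the integrand $\frac12|\nabla x|^2-\Psi(D(t)x)$. Example (a) belongs to the equations $\dot\xi=u_1$, $\dot\zeta=u_2-M\xi$ and the integrand
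$$\tfrac12|u_1|^2+\Psi^*(u_2)+\tfrac K2|\zeta|^2-\tfrac12(\pi^2+1)|\xi|^2,$$
where $\Psi^*$ is the convex conjugate. Since $2\Psi\le N^2$, the zero state is the unique global minimizer for zero boundary values in both problems, although (R) fails. Only one block of the Hessian is set-valued, so it makes no difference whether the blocks in (1) vary jointly or separately. Replacing $\mathcal S$ by $\mathcal S+\varepsilon I$ shows that the lower bounds in parts (ii) and (iii) of the Corollary and in Theorem 3 hold within such problems.

**Remark 2:** The loss occurs already for piecewise quadratic functions. Let $\Psi(s)=\frac12\sum_{i=1}^3(b_i\cdot s)_+^2$, with unit vectors $b_i\in\mathbf R^2$ at mutual angles $2\pi/3$. Its generalized Hessian at $0$ has $N(s)^2=\frac32|s|^2-\min_i(b_i\cdot s)^2$, which is not a quadratic form.

For other sets the loss is bounded independently of the dimension. Let $\mathcal S$ be an interval matrix $|S_{ij}-S^0_{ij}|\le\beta_{ij}$ with positive semidefinite members. Then $N(s)^2=S^0[s]+\sum\beta_{ij}|s_is_j|$, and the left inequality in (9) gives $C_2(N)^2\le\pi/2$. This constant is familiar from [4].

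**Remark 3:** Theorem 1 also applies under state restrictions $f_i(t,x)\ge0$ of class $C^2$ with continuous multipliers $\lambda_i$. The test of [10] then adds $\sum\lambda_i\partial^2_{\xi\xi}f_i$ to $W$, and requires (1) only for $\eta$ orthogonal to those $\operatorname{grad}_\xi f_i$ with $\lambda_i>0$. This follows from (R) for the matrix
$$W+\sum_i\lambda_i\,\partial^2_{\xi\xi}f_i-K\sum_i\lambda_i^2\operatorname{grad}_\xi f_i\,(\operatorname{grad}_\xi f_i)^T$$
with any $K\ge0$.
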